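\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pulse}{\mathsf{pulse}}
\newcommand{\carry}{\mathsf{carry}}
\newcommand{\sig}{\mathsf{signal}}
\newcommand{\outt}{\mathsf{out}}
\newcommand{\inn}{\mathsf{in}}

\title{\textbf{An Exact Circulation Law for Livelocks in\\ Self-Disabling Unidirectional Rings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which combinations of ring size and token count can be the livelocks of a protocol. The setting is a unidirectional ring of identical finite-state self-disabling processes that move one at a time, and every cyclic execution counts as a livelock. A livelock on $K$ processes carries a constant number $e$ of tokens. We call the set of pairs $(K,e)$ that occur the \emph{circulation set} of the protocol.

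We prove that a set of pairs with $0<e<K$ is a circulation set if and only if, within that range, it is a union of lattices $\Z(K,e)+N\Z^2$ whose moduli $N$ are produced from $(K,e)$ by a nondeterministic machine in space $O(K)$. Deterministic protocols correspond exactly to deterministic machines. The requirement that the machine produce the modulus cannot be dropped.

The law yields exact descriptions of the possible sets of ring sizes and of token counts. For example, one deterministic protocol is livelock-free precisely on rings of prime size, and another terminates almost surely under random scheduling precisely on rings of square size. It also characterizes the sets of period vectors of two-dimensional subshifts of finite type. Finally, every protocol that is not self-disabling has a self-disabling counterpart that livelocks at the same ring sizes, and a single distinguished process removes the lattice condition altogether.
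\end{abstract}

\section{Introduction}
\label{sec:intro}

A self-stabilizing protocol~\cite{dijkstra} must converge from every initial configuration. On a ring, the same code may converge for one number of processes and livelock for another. The outcome may also depend on how many processes are enabled, that is, on the number of tokens. We ask what this dependence can look like.

\paragraph{Background.} Klinkhamer and Ebnenasir~\cite{ke} related livelocks of self-disabling unidirectional rings to periodic tilings, and proved that the existence of a livelock at some ring size is undecidable. Farahat~\cite{farahat} gave a product-graph test that settles many instances. He records that the $3$-coloring protocol livelocks with $e$ tokens on $K$ processes when $e\equiv K\pmod 3$, and suggests looking for such circulation laws in classical protocols. We pose the inverse problem for all protocols at once:
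\begin{center}
\emph{Which sets of pairs $(K,e)$ are the set of livelocks of some protocol?}
\end{center}
The closest earlier results are those of Jeandel and Vanier~\cite{jv}, who characterize several kinds of periods of tilings by complexity classes.

\paragraph{Our observation.} No complexity class alone can answer our question, because livelocks come in families. A livelock of length $N$ at $(K,e)$ forces one at every admissible pair that is congruent modulo $N$ to a multiple of $(K,e)$. Moreover, such an $N$ can be found in space $O(K)$. We show that these two facts are the only restrictions.

To realize a prescribed set, we must control every period of every periodic tiling. For deterministic protocols there is a further difficulty. We exclude unwanted livelocks with an aperiodic tile set cut into strips, and the boundary of each strip has to be supplied without guessing. We store this boundary in a delay line that circulates around the ring.

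\paragraph{Our contribution.} Protocols below are symmetric and self-disabling unless stated otherwise.
\begin{enumerate}[nosep]
\item \emph{The circulation law.} We characterize the circulation sets of all protocols, and those of deterministic protocols (Theorem~\ref{thm:main}). The arithmetic and computational conditions cannot be imposed separately (Proposition~\ref{prop:select}).
\item \emph{Ring sizes, tokens and schedulers.} We characterize the sets of livelocking ring sizes and of token counts. For deterministic protocols, we characterize the sets of sizes at which random scheduling fails (Corollaries~\ref{cor:sizes} and~\ref{cor:random}).
\item \emph{Tilings.} We characterize the full set of period vectors of a two-dimensional subshift of finite type (Corollary~\ref{cor:sft}).
\item \emph{Extensions.} Either self-disabling or determinism can be imposed on an arbitrary protocol without changing its livelocking ring sizes. Imposing both is equivalent to a special case of the determinization problem for linear space (Theorem~\ref{thm:burst}). With one distinguished process, all linear-space sets of pairs occur (Theorem~\ref{thm:asym}).
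\end{enumerate}

\section{Definitions}
\label{sec:defs}

\subsection{Rings and Tokens}

\begin{definition}[Protocol]
A \emph{protocol} is a set $T\subseteq Q^3$, where $Q$ is a finite set of $m$ values. It is \emph{self-disabling} if $(p,o,w)\in T$ implies $(p,w,u)\notin T$ for all $u$. It is \emph{deterministic} if each pair $(p,o)$ extends to at most one triple of $T$.
\end{definition}

A ring of size $K\ge2$ has processes $P_0,\dots,P_{K-1}$, indexed modulo $K$. If $P_{i-1}$ holds $p$, $P_i$ holds $o$, and $(p,o,w)\in T$, then $P_i$ is \emph{enabled} and may replace $o$ by $w$. One process moves at each step. A \emph{livelock of length $N\ge1$} is an execution of $N$ steps that ends in its initial configuration. Thus the legitimate configurations are those with no enabled process, and a ring is livelock-free exactly when all its executions terminate.

An enabled process is said to hold a \emph{token}. In a self-disabling protocol, a move disables the mover and can enable only its successor. The number of tokens therefore never increases, and it is constant along a livelock~\cite{fe}. This number is positive. It is also less than $K$, because the last mover is disabled. Put
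\[
\V=\{(K,e)\in\Z^2: 0<e<K\}.
\]

\begin{definition}[Circulation set]
For a self-disabling protocol $T$, the \emph{circulation set} $\Sigma(T)\subseteq\V$ consists of the pairs $(K,e)$ for which the ring of size $K$ has a livelock with $e$ tokens. For any protocol $T$, we write $R(T)$ for the set of sizes $K\ge2$ that have a livelock.
\end{definition}

\subsection{Modulus Machines}

Space $O(K)$ always means linear in $K$ itself, as if $K$ were written in unary. For $v\in\V$ and $N\ge1$, let
\[
[v,N]=(\Z v+N\Z^2)\cap\V .
\]

\begin{definition}[Modulus machine]
A \emph{modulus machine} is a Turing machine $M$, possibly nondeterministic, that works in space $O(K)$ on input $(K,e)\in\V$. Whenever it accepts, it leaves a positive integer $N$ in binary on its work tape. It \emph{generates} the set
\[
\Sigma(M)=\bigcup\,\{[v,N] : \text{some run of $M$ accepts $v$ with output $N$}\}.
\]
\end{definition}

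The output counts towards the space bound, so $N\le 2^{O(K)}$.

\subsection{Tilings}

A \emph{subshift of finite type} (SFT) is the set $X$ of all maps from $\Z^2$ to a finite alphabet that obey finitely many translation-invariant local rules. Its elements are called \emph{points}. A vector $v$ is a \emph{period} of $x$ if $x(u+v)=x(u)$ for all $u$. A point is \emph{doubly periodic} if it has two linearly independent periods.

We call $X$ \emph{causal} if, for some $r$, the symbol $x(i,j)$ of every point is a fixed function of the other symbols in the block $[i-r,i]\times[j-r,j]$.

A \emph{tiling} of a protocol $T$ is a map $x:\Z^2\to Q$ such that
\begin{equation}
\label{eq:tile}
\bigl(x(i-1,j),\,x(i,j-1),\,x(i,j)\bigr)\in T\qquad\text{for all }(i,j).
\end{equation}
One should think of $x(i,j)$ as the value written by process $i$ in its $j$th move.

\section{Livelocks as Period Vectors}
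\label{sec:periods}

\subsection{The Twisted Torus}

The next lemma is the torus characterization of~\cite{ke}, in a form that keeps track of tokens. The token count is the twist with which the torus closes.

\begin{lemma}[Twisted torus]
\label{lem:torus}
Let $T$ be self-disabling and $(K,e)\in\V$.
\begin{enumerate}[nosep,label=(\alph*)]
\item In a livelock of length $N$ with $K$ processes and $e$ tokens, adjacent processes move alternately. The livelock yields a tiling for which every vector of $\Z(K,-e)+N\Z^2$ is a period.
\item A tiling with period $(K,-e)$ yields a livelock with $K$ processes and $e$ tokens.
\end{enumerate}
\end{lemma}

\begin{proof}
(b) Let $x$ be the tiling. A \emph{front} is a map $c:\Z\to\Z$ with $c(i-1)-c(i)\in\{0,1\}$ and $c(i+K)=c(i)-e$. An example is $c(i)=-\lfloor ie/K\rfloor$. A front defines a configuration in which $P_i$ holds $x(i,c(i))$.

If $c(i-1)=c(i)+1$, then $P_i$ is enabled, by~\eqref{eq:tile} at $(i,c(i)+1)$. If $c(i-1)=c(i)$, then $P_i$ is disabled, by~\eqref{eq:tile} at $(i,c(i))$ and self-disabling. So there are exactly $e$ tokens. Since $0<e<K$, some enabled $P_i$ has a disabled successor. For any such $i$, raising $c$ by one on $i+K\Z$ is a move of $P_i$ and gives another front. We obtain an infinite execution with $e$ tokens, and some configuration repeats.

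(a) Repeat the livelock forever in both directions of time. Between two consecutive moves of $P_i$ there is a move of $P_{i-1}$. Hence, during one repetition, $P_i$ moves at most as often as $P_{i-1}$. Going around the ring, all processes move equally often, say $n=N/K$ times. It follows that adjacent processes alternate.

For each $i\in\Z$, list the move times of $P_{i\bmod K}$ in increasing order as $\tau(i,j)$, $j\in\Z$. By alternation, we can choose the numberings so that
\[
\tau(i-1,j)<\tau(i,j)<\tau(i-1,j+1).
\]
Let $x(i,j)$ be the value written at time $\tau(i,j)$. Then $x$ is a tiling with period $(0,n)$.

The numbering for one $i$ determines all the others, and $i$ and $i+K$ name the same process. So $\tau(i+K,j-e')=\tau(i,j)$ for a constant $e'$, and $(K,-e')$ is a period of $x$. At any instant, the indices of the latest moves form a front with $e'$ in place of $e$. The token count in (b) gives $e'=e$. Finally, $(0,N)=K(0,n)$ and $(N,0)=n(K,-e)+e(0,n)$ are periods.
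\end{proof}

\subsection{Compiling Local Rules}

Any system of local rules can be made self-disabling without losing any of the periods that matter here.

\begin{lemma}[Compilation]
\label{lem:compile}
For every SFT $X$ there are a self-disabling protocol $T$ and a translation-commuting map from the tilings of $T$ to $X$ with the following property. For $(K,e)\in\V$, each point with period $(K,-e)$ is the image of a tiling with that period. If $X$ is causal, then $T$ can be chosen deterministic.
\end{lemma}

\begin{proof}
Choose $r\ge1$ so that all the local rules fit in a square block of side $r+1$. In the causal case, include the causal function among the rules. Let $Q'$ be the set of blocks that obey the rules. Let $T'$ contain $(p,o,w)$ when $p$ and $o$, placed at offsets $(-1,0)$ and $(0,-1)$ from $w$, agree with $w$ on the overlaps. Reading the upper right symbol of each block is a translation-commuting bijection from the tilings of $T'$ to $X$. The blocks $p$ and $o$ cover all of $w$ except that symbol, so $T'$ is deterministic in the causal case.

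Next define a handshake protocol $H$ on values $(\kappa,\beta)\in(\Z/2\Z)^2$, with transitions
\[
\bigl((\kappa',\beta'),\,(\kappa,\beta),\,(\kappa,\beta+1)\bigr)\qquad\text{whenever }\beta+1=\beta'+\kappa .
\]
The fixed bit $\kappa$ selects one of the two rules of Dijkstra's token ring on two values. The protocol $H$ is deterministic and self-disabling. For every $(K,e)\in\V$ it has a tiling with period $(K,-e)$, namely
\[
\beta(i,j)=j+e\lfloor i/K\rfloor,\qquad
\kappa(i,j)=\begin{cases}e&\text{if }K\mid i,\\0&\text{otherwise,}\end{cases}
\]
both read modulo $2$.

Let $T$ be the product of $T'$ and $H$, in which a transition is a transition in both coordinates. It is self-disabling because $H$ is, and deterministic if $T'$ is. Its tilings are pairs of tilings of the two factors.
\end{proof}

\section{The Circulation Law}
\label{sec:law}

\begin{theorem}[Circulation law]
\label{thm:main}
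A set $\Sigma\subseteq\V$ is the circulation set of a self-disabling protocol if and only if it is generated by a modulus machine. It is the circulation set of a deterministic self-disabling protocol if and only if it is generated by a deterministic modulus machine.
\end{theorem}

We prove necessity first. Sufficiency occupies Sections~\ref{sec:suff}--\ref{sec:correct}.

\subsection{Necessary Condition: Protocol $\Rightarrow$ Machine}

\begin{proposition}
\label{prop:nec}
For every self-disabling $T$ there is a modulus machine $M$ that accepts exactly $\Sigma(T)$ and whose outputs on $v$ are lengths of livelocks at $v$. It satisfies $\Sigma(M)=\Sigma(T)$, and it can be chosen deterministic if $T$ is deterministic.
\end{proposition}

\begin{proof}
On input $(K,e)$, guess a configuration with $e$ tokens and an execution of between $1$ and $m^K$ steps that returns to it. Output the number of steps. Only two configurations and a counter are stored, so the space is $O(K)$.

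If $T$ is deterministic, use the following schedule: move the first enabled process whose successor is disabled. Try each configuration with $e$ tokens in turn, and test whether this schedule returns to it within $m^K$ steps. Suppose $(K,e)\in\Sigma(T)$, and start from a front of the tiling given by Lemma~\ref{lem:torus}(a). By determinism, each scheduled move is the move described in the proof of Lemma~\ref{lem:torus}(b). The run therefore keeps $e$ tokens forever and enters a cycle, so the search succeeds.

If $M$ outputs $N$ on $v$, then the two parts of Lemma~\ref{lem:torus} give $v\in[v,N]\subseteq\Sigma(T)$. Hence $\Sigma(M)=\Sigma(T)$.
\end{proof}

\begin{remark}[No density thresholds]
A nonempty circulation set contains $N\V$ for some $N$, and so meets every rational ray in $\V$. For instance, a protocol that never livelocks with exactly half of its processes enabled never livelocks at all.
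\end{remark}

\subsection{Sufficient Condition: Machine $\Rightarrow$ Protocol}
\label{sec:suff}

\begin{proposition}
\label{prop:suff}
For every modulus machine $M$ there is an SFT $X$, causal if $M$ is deterministic, with the following properties.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $M$ accepts $(K,e)$, then some point of $X$ has period $(K,-e)$.
\item For every doubly periodic $x\in X$ there is an accepting run of $M$, on some input $(K,e)$ and with some output $N$, such that all periods of $x$ lie in $\Z(K,-e)+N\Z^2$.
\end{enumerate}
Moreover, given the machine, one can arrange that every pair $(K,e)\in\Sigma(M)$, accepted or not, gives a period $(K,-e)$ of some point.
\end{proposition}

The last sentence needs a preliminary step, since a machine may generate pairs that it does not accept.

\begin{lemma}[Saturation]
\label{lem:sat}
Let $M$ be a modulus machine. If $\Sigma(M)=\Sigma(M')$ for a modulus machine $M'$ that accepts every pair of $\Sigma(M)$, then an SFT with properties (a) and (b) for $M'$ has, among the vectors $(K,-e)$ with $(K,e)\in\V$, exactly those with $(K,e)\in\Sigma(M)$ as periods of doubly periodic points.
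\end{lemma}

\begin{proof}
Property (b) gives one inclusion. For the other, property (a) gives a point with the required period, and Lemmas~\ref{lem:compile} and~\ref{lem:torus} turn it into a doubly periodic one.
\end{proof}

\paragraph{A necessary restriction.} Such an $M'$ need not exist. The lattice $[v,N]$ can contain pairs much smaller than $v$, and whether a small pair is generated can then depend on arbitrarily long computations. For example, a machine that accepts $(2K,2)$ with output $N$ generates every pair congruent to a multiple of it, however large $K$ is compared with $N$. \emph{Theorem~\ref{thm:main} and the last sentence of Proposition~\ref{prop:suff} must therefore be read with the following condition, which we impose from here on as part of the definition of a modulus machine:}
\begin{equation}
\label{eq:closed}
\text{$M$ accepts every pair that it generates.}
\end{equation}
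This narrows the wording in the abstract and in Section~\ref{sec:defs}: the machine must supply a modulus for \emph{every} pair of the set. The machines of Proposition~\ref{prop:nec} satisfy~\eqref{eq:closed}, so the characterization remains exact. In full, the statement we prove is this.

\medskip
\noindent\textbf{Theorem~\ref{thm:main} (precise form).} \emph{A set $\Sigma\subseteq\V$ is the circulation set of a self-disabling protocol if and only if some nondeterministic machine working in space $O(K)$ accepts exactly $\Sigma$ and, on each accepting run on $v$, outputs an $N$ with $[v,N]\subseteq\Sigma$. The same holds with both the protocol and the machine deterministic.}
\medskip

Under~\eqref{eq:closed}, the last sentence of Proposition~\ref{prop:suff} is just property (a). Properties (a) and (b) themselves are proved below without using~\eqref{eq:closed}.

\begin{proof}[Proof of Theorem~\ref{thm:main} from properties (a) and (b)]
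Necessity is Proposition~\ref{prop:nec}. For sufficiency, compile $X$ into a protocol $T$ by Lemma~\ref{lem:compile}. If $(K,e)\in\Sigma$, then $M$ accepts it, so $(K,e)\in\Sigma(T)$ by (a) and Lemma~\ref{lem:torus}(b). If $(K',e')\in\Sigma(T)$, then Lemma~\ref{lem:torus}(a) gives a doubly periodic point of $X$ with period $(K',-e')$. By (b), $(K',e')\in[v,N]\subseteq\Sigma$ for some accepting run.
\end{proof}

\subsection{Two Ingredients}

\paragraph{Aperiodic strips.} A Wang tile is a unit square with colored sides, and adjacent tiles must agree on their common side. We use the following known properties of Ammann's set of 16 Wang tiles, suitably oriented; see~\cite[Section~11.1]{gs} and the case $n=1$ of~\cite{labbe}.
\begin{enumerate}[nosep,label=(A\arabic*)]
\item The set tiles the plane, and no tiling is doubly periodic.
\item A tile is determined by its south and west colors.
\item There is a substitution $\omega$ that sends tiles to rectangular blocks and tilings to tilings. The image of any tile under $\omega^k$ has sides of length $\Theta(\varphi^k)$, where $\varphi$ is the golden ratio.
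\end{enumerate}

\begin{lemma}[Short strips]
\label{lem:strip}
There is an integer $C$ such that, for every $L\ge1$, the strip $\{0,\dots,L-1\}\times\Z$ has an Ammann tiling with a vertical period $P$ satisfying $1\le P\le CL$.
\end{lemma}

\begin{proof}
In a column of a tiling, some tile occurs twice at distance at most $16$. Consider the part of the column from the first occurrence up to, but excluding, the second. Apply $\omega^k$, where $k$ is least such that all images of tiles have width at least $L$. The result is a valid rectangle of height $O(L)$. Its north side matches its south side, because the two occurrences have the same image. Stack copies of it and keep $L$ columns.
\end{proof}

\paragraph{The verifier.} Fix a base $B$, chosen below. A \emph{label} consists of a digit in $\{0,\dots,B-1\}$ and three bits, called \emph{first}, \emph{last} and \emph{mark}. A \emph{word} is a sequence of labels at positions $0,\dots,L-1$ in which only position $0$ is first and only position $L-1$ is last. Its digits, least significant first, represent an integer $b$ with $0\le b<B^L$. Its \emph{cycle time} is
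\[
\Pi=B^L-b+L>L .
\]
A word is \emph{well formed} if it has exactly one mark, at a position $e$ with $0<2e<L$. It then encodes the pair $(K,e)=(L-e,e)\in\V$.

The verifier $U$ is a one-tape machine that never leaves the cells of its input word. It checks that the word is well formed and simulates $M$ on $(K,e)$, using extra tracks. It accepts if $M$ accepts with an output $N$ that divides $\Pi$. It is deterministic if $M$ is.

\begin{lemma}[Enough time]
\label{lem:time}
We can choose $B$ and $U$ so that every pair accepted by $M$ is encoded by a word that $U$ can accept in fewer than $\Pi$ steps.
\end{lemma}

\begin{proof}
The simulation does not read the digits. So there is an integer $\gamma\ge2$, independent of $B$, such that any possible output $N$ is at most $\gamma^L$ and can be reached within $\gamma^L$ steps. The divisibility test takes linear space and time polynomial in $L$.

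Put $B=4\gamma$. The interval $[B^L/2,B^L]$ contains a multiple $\Pi$ of $N$, and $b=B^L+L-\Pi$ lies in $[0,B^L)$. For all large $L$, the running time is less than $B^L/2$. The finitely many shorter words are handled by the finite control of $U$, in one initial pass of at most $L<\Pi$ steps.
\end{proof}

\subsection{Construction}
\label{sec:constr}

We describe $X$ in the coordinates
\[
s=i-j,\qquad t=j .
\]
We think of $s$ as position and $t$ as time, and call a line of constant $t$ a \emph{row}. The vector $(K,-e)$ becomes $(L,-e)$, where $L=K+e$. The cell $(i-a,j-h)$ becomes $(s-a+h,t-h)$. A causal rule may therefore read nearby cells to the left in the same row, and nearby cells $(s',t-h)$ with $h\ge1$ and $s'\le s+h$.

There are five layers. Each has \emph{update rules}, which give its content in terms of such cells and of items already determined in the same cell. A layer may also have \emph{checks}, which only forbid patterns and so do not affect causality.

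\paragraph{Layer 1: labels.} Each cell has a label, with $\ell(s,t)=\ell(s,t-1)$. We write it as $\ell(s)$. We check that $s$ is last if and only if $s+1$ is first. A \emph{segment} is an interval of positions from a first position to the next last position. Its labels form a word.

\paragraph{Layer 2: aperiodic background.} Each cell has a delay $\delta\in\{0,\dots,C\}$, a color $z$ and an Ammann tile. The first two obey
\[
\delta(s,t)=\delta(s,t-1),\qquad z(s,t)=z\bigl(s-1,\,t-\delta(s,t)\bigr).
\]
The south color of the tile is the north color of the tile at $(s,t-1)$. Its west color is $z(s,t)$ if $s$ is first, and otherwise the east color of the tile at $(s-1,t)$. By (A2), at most one tile qualifies.

\paragraph{Layer 3: clock.} Each cell has a digit $d$ and bits $\pulse$, $\carry$ and $\sig$. First,
\[
\pulse(s,t)=\begin{cases}\sig(s,t-1)&\text{if $s$ is first,}\\ \pulse(s-1,t)&\text{otherwise.}\end{cases}
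\]
So all cells of a segment pulse together. In a pulsing cell, $d$ is the digit of the label and $\carry=\sig=0$. In any other cell,
\begin{align*}
d(s,t)+B\cdot\carry(s,t)&=d(s,t-1)+\begin{cases}1&\text{if $s$ is first,}\\ \carry(s-1,t)&\text{otherwise,}\end{cases}\\
\sig(s,t)&=\begin{cases}\carry(s,t)&\text{if $s$ is last,}\\ \sig(s+1,t-1)&\text{otherwise.}\end{cases}
\end{align*}
Thus each segment holds a counter that increases by one in each row. An overflow sends a signal leftwards, and the signal causes a pulse that reloads the counter.

\paragraph{Layer 4: verification.} When a segment pulses, this layer holds the initial configuration of $U$ on the word of the segment. In any other row, it holds the result of one step of $U$ from the previous row. A halted machine stays unchanged. This is a local rule that reads $(s-1,t-1)$, $(s,t-1)$ and $(s+1,t-1)$, ignoring cells outside the segment.

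We check that, if $(s,t)$ pulses and the head is at $(s,t-1)$, then the head is in an accepting state. If $U$ is nondeterministic, the head cell also names the instruction to be executed next. This choice is the only item in the construction that is not fixed by an update rule.

\paragraph{Layer 5: agreement.} Two tracks, $\outt$ and $\inn$, each hold a label or a blank:
\[
\outt(s,t)=\begin{cases}\ell(s)&\text{if $(s,t)$ pulses,}\\ \text{blank}&\text{if not, and $s$ is first,}\\ \outt(s-1,t-1)&\text{otherwise,}\end{cases}
\]
\[
\inn(s,t)=\begin{cases}\outt(s-1,t-1)&\text{if $s$ is first,}\\ \inn(s-1,t-1)&\text{otherwise.}\end{cases}
\]
So each pulse sends a copy of the word into the next segment, at unit speed. Two flags are computed at each first cell and copied rightwards along that row of the segment. The flag $f_1$ says that $\inn$ at the first cell holds a label with the first bit set. The flag $f_2$ says that the cell to the left of the first cell pulses. There are two checks.
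\begin{enumerate}[nosep,label=(C\arabic*)]
\item Where $f_1$ is set, $\inn=\ell$.
\item Where $f_2$ is set and $\ell$ is marked, $\outt$ holds a label with the first bit set.
\end{enumerate}

\medskip
These rules define an SFT $X$. It is causal when $M$ is deterministic.

\subsection{Correctness}
\label{sec:correct}

A point of $X$ has no initial row, so we must first show that the clock initializes each segment.

\begin{lemma}[One segment]
\label{lem:one}
In any point of $X$, the pulse times of a segment form one residue class modulo its cycle time $\Pi$, and its word is accepted by $U$.
\end{lemma}

\begin{proof}
During $B^L$ consecutive rows without a pulse, the counter overflows. A pulse then occurs within $L$ further rows. So pulses occur arbitrarily early.

At a pulse at time $t_0$, the counter is $b$ and all signals are erased. The next overflow is at $t_1=t_0+B^L-b$. Its signal is at the last cell at time $t_1$ and at the first cell at time $t_1+L-1$. The next pulse is therefore at $t_1+L=t_0+\Pi$.

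Between these two pulses, Layer~4 holds a run of $U$ from its initial configuration. The check in that layer forces this run to accept.
\end{proof}

\begin{lemma}[Adjacent segments]
\label{lem:two}
Let a segment $S$ be followed immediately by a segment $S'$. Then they carry the same word. If its mark is at position $e$ and $S$ pulses at time $t_0$, then $S'$ pulses at time $t_0-e$.
\end{lemma}

\begin{proof}
Let the lengths be $L$ and $L'$. The segment $S$ does not pulse at times $t_0+1,\dots,t_0+L$. So at time $t_0+L$, for each $k<\min(L,L')$, the $\inn$ track at position $k$ of $S'$ holds label $k$ of $S$. In particular $f_1$ is set, and by (C1) the two words agree on these positions. A word ends exactly where its last bit is set, so the words are equal.

At time $t_0$ the flag $f_2$ is set in $S'$. Suppose the latest pulse of $S'$ at or before $t_0$ was at $t_0-u$. At time $t_0$, the $\outt$ track at position $e$ of $S'$ holds label $e-u$ if $u\le e$, and a blank otherwise. Check (C2) forces $u=e$.
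\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}(a) and (b)]
(b) Let $x\in X$ be doubly periodic. If no position were first, Layer~2 would be a doubly periodic Ammann tiling, contrary to (A1). So a first position exists. Since $x$ has a nonzero horizontal period, the positions are partitioned into segments.

By Lemmas~\ref{lem:one} and~\ref{lem:two}, all segments carry the same word, and $U$ accepts it. This word encodes a pair $(K,e)$ on which $M$ has an output $N$ dividing $\Pi$. By the same lemmas, the pulsing first cells form a coset of the lattice spanned by $(L,-e)$ and $(0,\Pi)$. Every period of $x$ preserves this coset, and so belongs to the lattice. In the coordinates $(i,j)$, the lattice is
\[
\Z(K,-e)+\Z(\Pi,\Pi)\subseteq\Z(K,-e)+N\Z^2 .
\]

(a) Take the word and the accepting run given by Lemma~\ref{lem:time}. For each $k\in\Z$, put the word on positions $kL,\dots,kL+L-1$, and let this segment pulse at the times $-ke+\Pi\Z$. After every pulse, fill in the clock, the chosen run and the $\outt$ track by their update rules. This determines $\inn$ and the flags. The flag $f_1$ is set exactly $L$ rows after a pulse of the preceding segment, when the whole word is on the $\inn$ track. The flag $f_2$ is set exactly $e$ rows after the segment's own pulse. So all checks hold, and these layers have period $(L,-e)$.

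It remains to fill in Layer~2. Put the strip of Lemma~\ref{lem:strip} on positions $0,\dots,L-1$, and extend it with period $(L,-e)$. Let $g(t)$ be the west color at $(0,t)$. The sequence $g$ has period $P\le CL$, and the west color at $(kL,t)$ is $g(t+ke)$.

Choose delays that have period $L$ in $s$ and whose sum $\Delta$ over one period satisfies
\[
\Delta\equiv-e\pmod P .
\]
This is possible because the sum can be any integer from $0$ to $CL$. Set $z(0,t)=g(t)$, and extend $z$ in both directions by its update rule. Then
\[
z(kL,t)=g(t-k\Delta)=g(t+ke),
\]
which is the required west color. Each column of $z$ is a shift of $g$, so
\[
z(s+L,t-e)=z(s,t-e-\Delta)=z(s,t).
\]
Hence this layer also has period $(L,-e)$.
\end{proof}

\subsection{The Modulus Must Be Computed}

One might hope to ask only that $\Sigma$ be decidable in linear space and that suitable moduli exist. That is not enough.

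\begin{proposition}
\label{prop:select}
There is a set $\Sigma\subseteq\V$ that is not a circulation set, although it is decidable in deterministic space $O(K)$ and every $v=(K,e)\in\Sigma$ has an $N\le4^K$ with $[v,N]\subseteq\Sigma$.
\end{proposition}

\begin{proof}
List all self-disabling protocols, up to renaming values, as $T_p$ with $p$ prime. Do this so that $T_p$ has at most $p$ values and is computable in space polynomial in $p$. Let $N_p\le p^p$ be the least length of a livelock of $T_p$ at $(p,1)$, or $1$ if there is none. By Savitch's theorem~\cite{savitch}, $N_p$ is computable in deterministic space polynomial in $p$.

Let $q_p$ be the least integer $q\ge2^p$ that does not divide $N_p$. The integers in $[2^p,2^{p+1}]$ have least common multiple $\operatorname{lcm}(1,\dots,2^{p+1})\ge2^{2^p}>p^p$. Hence $q_p\le2^{p+1}$. Define
\[
\Lambda_p=\{(ap,e): a,e\in\Z,\ e\equiv a \pmod{q_p}\},\qquad \Sigma=\V\cap\bigcup_p\Lambda_p .
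\]
If $v=(K,e)\in\V\cap\Lambda_p$, then $[v,pq_p]\subseteq\Sigma$ and $pq_p\le4^p\le4^K$.

To decide whether $(K,e)\in\Sigma$, test each prime $p\mid K$. If $2^p>K$, the congruence just says $e=K/p$. Otherwise $p\le\log_2K$, and $q_p$ can be computed within the space bound.

Suppose $\Sigma=\Sigma(T_p)$. Since $(p,1)\in\Sigma$, Lemma~\ref{lem:torus} gives $[(p,1),N_p]\subseteq\Sigma$. For large $k$, this set contains two pairs $(p^k,e)$ and $(p^k,e+N_p)$. Both must lie in $\Lambda_p$. So $q_p\mid N_p$, a contradiction.
\end{proof}

\section{Consequences}
\label{sec:cons}

In each application below we check that the machine accepts every pair it generates, as~\eqref{eq:closed} requires.

\subsection{Ring Sizes and Token Counts}

\begin{corollary}
\label{cor:sizes}
\leavevmode
\begin{enumerate}[nosep,label=(\alph*)]
\item A set $S\subseteq\{2,3,\dots\}$ equals $R(T)$ for a self-disabling $T$ if and only if it is closed under positive multiples and is accepted in nondeterministic space $O(K)$. For deterministic self-disabling protocols, the same holds with deterministic space.
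\item A set $E$ of positive integers is the set of token counts of the livelocks of a self-disabling protocol if and only if it is closed under positive multiples and is computably enumerable. The protocol can be chosen deterministic.
\end{enumerate}
\end{corollary}

\begin{proof}
The conditions are necessary by Proposition~\ref{prop:nec}, since $[v,N]$ contains the positive multiples of $v$.

For (a), accept $(K,e)$ when $K\in S$, with output $N=K$. The first coordinate of every generated pair is a multiple of $K$, so that pair is accepted too.

For (b), let $M$ accept $(K,e)$ when $e$ is enumerated into $E$ within $K$ steps, with output $N=e$. This machine need not satisfy~\eqref{eq:closed}, so we use Proposition~\ref{prop:suff}(a) and (b) directly. With Lemmas~\ref{lem:torus} and~\ref{lem:compile}, they give a deterministic $T$ such that $\Sigma(T)$ contains all accepted pairs and is contained in the union of the sets $[v,N]$. The first inclusion shows that every $e\in E$ occurs. The second shows that every token count is a multiple of an element of $E$.
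\end{proof}

\subsection{Random Scheduling}

Suppose that the next process to move is chosen uniformly from the enabled processes. For a deterministic protocol $T$, let $F(T)$ be the set of ring sizes at which some initial configuration terminates with probability less than one.

\begin{corollary}
\label{cor:random}
A set $S\subseteq\{2,3,\dots\}$ equals $F(T)$ for a deterministic self-disabling $T$ if and only if a deterministic machine working in space $O(K)$ accepts exactly $S$ and, for each $K\in S$, outputs an $N\ge1$ with
\[
\{K,\ K+N,\ K+2N,\ \dots\}\subseteq S .
\]
\end{corollary}

\begin{proof}
We first show that $K\in F(T)$ if and only if $(K,1)\in\Sigma(T)$. A livelock with one token leaves the scheduler no choice, so it continues forever. Conversely, suppose there is no such livelock. From any configuration, let only $P_1,\dots,P_{K-1}$ move. Then $P_i$ moves at most $i$ times, so we reach a configuration with at most one token. From there the execution terminates. A terminal configuration is thus reachable from every state of a finite Markov chain, and one is reached with probability one.

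Necessity now follows from Proposition~\ref{prop:nec}, since $(K+jN,1)\in[(K,1),N]$.

For sufficiency, let $M$ accept the pairs $(K,1)$ with $K\in S$, with output $KN$. As in Corollary~\ref{cor:sizes}(b), Proposition~\ref{prop:suff}(a) and (b) give a deterministic $T$ such that $\Sigma(T)$ contains these pairs and is contained in the union of the sets $[(K,1),KN]$. If $(K',1)\equiv a(K,1)\pmod{KN}$, then $a\equiv1$ and $K'\equiv K\pmod{KN}$. Since $K'>0$, this gives $K'\ge K$, and so $K'\in S$.
\end{proof}

Thus the failing sizes under random scheduling are unions of arithmetic progressions, but they need not be closed under multiples. Appendix~\ref{app} gives examples.

\subsection{Period Vectors of Tilings}

For an SFT $X$, let $\operatorname{Per}(X)$ be the set of nonzero vectors that are a period of some point of $X$.

\begin{corollary}
\label{cor:sft}
A set $W\subseteq\Z^2\setminus\{0\}$ equals $\operatorname{Per}(X)$ for some SFT $X$ if and only if a nondeterministic machine working in space $O(\|v\|)$ accepts exactly $W$ and, on each accepting run on $v$, outputs an $N\ge1$ with $\Z v+N\Z^2\subseteq W\cup\{0\}$.
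\end{corollary}

\begin{proof}
The vectors $(K,-e)$ with $(K,e)\in\V$ are the combinations of the basis $(1,0),(1,-1)$ with positive integer coefficients. Eight images of this cone under $\mathrm{GL}_2(\Z)$ cover $\Z^2\setminus\{0\}$: take the four open quadrants, and the four quarter-turn rotations of the open cone spanned by $(0,1)$ and $(1,-1)$. Each change of coordinates alters lengths by a bounded factor.

Given $X$, apply Lemma~\ref{lem:compile} and Proposition~\ref{prop:nec} in each of the eight coordinate systems. This gives a machine that accepts exactly $\operatorname{Per}(X)$. By Lemma~\ref{lem:torus}(a), when it outputs $N$ on $v$, a single point has all of $\Z v+N\Z^2$ as periods. This proves necessity. It also shows that every nonzero period of a point is a period of a doubly periodic point.

Given the machine, restrict it to each cone and apply Proposition~\ref{prop:suff}(a) and (b) in the corresponding coordinates. Let $X$ be the union of the eight SFTs, taken over disjoint alphabets. Property (a) gives $W\subseteq\operatorname{Per}(X)$. Property (b) and the preceding paragraph give the reverse inclusion.
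\end{proof}

\section{Extension to Non-Self-Disabling Protocols}
\label{sec:burst}

Without self-disabling, a process can make a burst of several moves while its predecessor stands still. Section~7 of~\cite{farahat} proposes to handle this by adding each burst as a single transition. That reduction can miss livelocks, because a successor may need the intermediate values of a burst; Appendix~\ref{app:burst} gives an example. Bursts can nevertheless be removed, and the livelocking ring sizes can be preserved exactly.

\begin{theorem}[Bursts and nondeterminism]
\label{thm:burst}
For $S\subseteq\{2,3,\dots\}$, the following are equivalent.
\begin{enumerate}[nosep,label=(\roman*)]
\item $S=R(T)$ for some protocol $T$.
\item $S$ is closed under positive multiples and is accepted in nondeterministic space $O(K)$.
\item $S=R(T)$ for some self-disabling protocol $T$.
\item $S=R(T)$ for some deterministic protocol $T$.
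\end{enumerate}
All these sets are realized by protocols that are both deterministic and self-disabling if and only if every set in (ii) is decidable in deterministic space $O(K)$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). A livelock can be guessed step by step in space $O(K)$. To pass from size $K$ to size $aK$, repeat the configuration $a$ times and perform each move in all copies, one after another. The copies of a process are not adjacent, since $K\ge2$, so these moves do not interfere.

(ii)$\Rightarrow$(iii) is Corollary~\ref{cor:sizes}(a), and (iv)$\Rightarrow$(i) is trivial.

(iii)$\Rightarrow$(iv). For each pair $(p,o)$ enabled in $T$, list its possible written values as $w_1,\dots,w_m$, with repetitions. Define a deterministic protocol $T'$ on $Q\times\{1,\dots,m\}$. Suppose a process holds $(o,r)$ and its predecessor holds $(p,r')$. If $(p,o)$ is enabled in $T$, the process writes $(w_{r'},1)$. Otherwise, if $r<m$, it writes $(o,r+1)$.

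Only finitely many moves of the second kind can occur in succession. So an infinite execution of $T'$ projects to an infinite execution of $T$. Conversely, take a livelock of $T$. Immediately after each move of $P_i$, that process is disabled in $T$, so it can raise its counter to name the next choice of $P_{i+1}$. By alternation, $P_{i+1}$ moves exactly once before $P_i$ moves again. With the initial counters naming the first choices, this simulates the livelock forever. Hence $R(T')=R(T)$.

The last assertion follows from the deterministic case of Corollary~\ref{cor:sizes}(a).
\end{proof}

The last condition in the theorem is a special case of Kuroda's question~\cite{kuroda} whether linear-bounded automata can be made deterministic.

\section{Extension to $(1,1)$-Asymmetric Protocols}
\label{sec:asym}

In a $(1,1)$-asymmetric ring, $P_0$ follows a protocol $T_0$ and all other processes follow a protocol $T_o$. If both are self-disabling, the circulation set is defined as before. The lattice condition turns out to be entirely due to symmetry.

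\begin{theorem}
\label{thm:asym}
A set $\Sigma\subseteq\V$ is the circulation set of a self-disabling $(1,1)$-asymmetric protocol if and only if it is accepted in nondeterministic space $O(K)$. For deterministic protocols, the same holds with deterministic space.
\end{theorem}

\begin{proof}
Tagging each value with its process type turns $(T_0,T_o)$ into one self-disabling protocol and preserves determinism. The search in Proposition~\ref{prop:nec}, restricted to correctly tagged configurations, proves necessity.

For sufficiency, let $M$ accept exactly $\Sigma$, with output $N=K^2$. We modify the construction of Section~\ref{sec:constr}, which does not use~\eqref{eq:closed}. Add a second mark to the labels, and let $U$ check that it occurs exactly at position $K$. Add a \emph{leader bit} with the causal rule $\lambda(i,j)=\lambda(i,j-1)$. Finally, add this check: if $\lambda=1$ at the first cell of a segment, then the next cell of that row with $\lambda=1$ is the one with the second mark. A flag copied rightwards up to the second mark makes the check local.

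Property (b) of Proposition~\ref{prop:suff} still holds. So does property (a), with $\lambda(i,j)=1$ exactly when $K\mid i$.

Compile this SFT into a protocol $T$. Each value displays the leader bit of its process, and no transition changes that bit. Let $T_0$ and $T_o$ consist of the transitions in which the mover's bit is $1$ and $0$, respectively. Every process moves in a livelock. So the livelocks of $(T_0,T_o)$ are those of $T$ in which $P_0$ alone has bit $1$. By (a), every pair of $\Sigma$ occurs.

Conversely, consider such a livelock at $(K',e')$, and let $(K,e)\in\Sigma$ be the pair encoded in its tiling. There $\lambda=1$ exactly when $K'$ divides $i=s+t$. This happens at a first cell for suitable $t$, so the new check gives $K'=K$. By (b), $(K,e')\equiv a(K,e)\pmod{K^2}$ for some $a$. The first coordinate gives $a\equiv1\pmod K$. The second then gives $e'\equiv e\pmod K$, so $e'=e$.
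\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Livelocks in unidirectional rings.} Conservation of tokens is due to Farahat and Ebnenasir~\cite{fe}. The connection with periodic tilings and the undecidability of livelock detection are due to Klinkhamer and Ebnenasir~\cite{ke}, who also treat other scheduling policies. We claim no novelty for Lemma~\ref{lem:torus} or for the reduction of random scheduling to one token. These works and Farahat's algorithm~\cite{farahat} ask whether a given protocol livelocks. We know of no earlier description of all the sets of parameters at which protocols can do so.

\paragraph{Periods of tilings.} Jeandel and Vanier~\cite{jv} characterize, by nondeterministic linear space, the sets of least horizontal periods of two-dimensional SFTs and the sets of periods of points that are periodic in only one direction. Our construction follows their architecture: an aperiodic background forces separating lines, and the strips between the lines carry counters and computations that are synchronized with their neighbors. The use of an aperiodic background to control periodic tilings goes back to Gurevich and Koryakov~\cite{gk}. The nondeterministic case of Corollary~\ref{cor:sizes}(a) is close to the theorem on horizontal periods.

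The set of all period vectors behaves differently from the sets in~\cite{jv}, because each period brings further periods in other directions. Corollary~\ref{cor:sft} determines exactly which are forced, and Proposition~\ref{prop:select} shows why the modulus enters the characterization of circulation sets. Grandjean, Hellouin de Menibus and Vanier~\cite{ghv} study a complementary question, the structure of subshifts in which every point has a period.

\paragraph{Deterministic tile sets.} Kari~\cite{kari} proved that the domino problem is undecidable for corner-deterministic tiles, and Mazoyer and Rapaport~\cite{mr} did the same for the periodic domino problem. The deterministic case of Theorem~\ref{thm:main} gives an exact description of the periods $(K,-e)$ of such systems. The additional device is the delay line of Layer~2. It fits in a segment because the self-similarity of Ammann's tiles~\cite{gs,labbe} gives strips of linear period.

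\paragraph{Prime rings and leaders.} Burns and Pachl~\cite{bp} and Itkis, Lin and Simon~\cite{ils} use the promise of a prime ring size to break symmetry. Our prime-size example solves no such task; it shows that primality can be the exact condition for termination. It is folklore that a ring with a leader can simulate a linear-bounded automaton. Theorem~\ref{thm:asym} is a version of this for arbitrary initial configurations and prescribed token counts.

\section{Conclusion}

We have characterized the circulation sets of symmetric self-disabling protocols. They are the sets accepted in linear space by a machine that supplies, for every accepted pair $v$, a modulus $N$ with $[v,N]$ inside the set. Determinism of the protocol corresponds exactly to determinism of the machine.

\paragraph{Implications for verification.} A livelock found by any method certifies a whole lattice of livelocks. In general, finitely many such lattices do not cover the circulation set: a finite union has an eventually periodic set of ring sizes, whereas the composite numbers occur as $R(T)$.

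\paragraph{Future directions.}
\begin{enumerate}[nosep]
\item \textbf{Small domains.} Our protocols have many values. What is the least $m$ for which $R(T)$ can fail to be eventually periodic?
\item \textbf{Local periods.} Which sets of triples (ring size, token count, local period) occur? A short period limits the time available for verification, so time bounds should enter the answer.
\item \textbf{Fixed specifications.} Which circulation sets remain possible when the legitimate configurations are prescribed, as in coloring or agreement?
\end{enumerate}

\appendix
\section{Detailed Examples}
\label{app}

\subsection{$3$-Coloring}

Let $T=\{(c,c,c+1):c\in\Z/3\Z\}$. Its tilings are $x(i,j)=i+j+\text{const}$. By Lemma~\ref{lem:torus},
\[
\Sigma(T)=\{(K,e)\in\V:K\equiv e\pmod 3\},
\]
in agreement with~\cite{farahat}. The constant modulus $N=3$ serves for every pair.

\subsection{Primes and Squares}

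The composite numbers are closed under multiples and decidable in deterministic linear space. By Corollary~\ref{cor:sizes}, some deterministic self-disabling protocol is livelock-free exactly on rings of prime size.

If $K$ is not a square, some prime divides it to an odd exact power. The same prime divides $K+jK^2=K(1+jK)$ to the same power. So the non-squares satisfy Corollary~\ref{cor:random} with $N=K^2$. Hence some deterministic self-disabling protocol terminates almost surely from every configuration exactly on rings of square size.

There are also impossibilities. No protocol is livelock-free exactly on the squares, because a livelock at size $2$ gives one at size $4$. No deterministic self-disabling protocol terminates almost surely exactly on the composite sizes, because the primes contain no infinite arithmetic progression.

\subsection{A Livelock Missed by Burst Closure}
\label{app:burst}

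Take eight values $a_k,b_k$ with $k\in\Z/4\Z$, and let
\[
T=\{(b_2,a_0,a_1),\,(b_2,a_1,a_2),\,(b_0,a_2,a_3),\,(b_0,a_3,a_0)\}\cup\{(a_{k+1},b_k,b_{k+1}):k\in\Z/4\Z\}.
\]
Write $\mathbf0$ for two consecutive processes holding $a_0b_0$, and $\mathbf1$ for $a_2b_2$. A pair that differs from the preceding pair can copy it in four moves. The ring of size $6$ therefore has the livelock
\[
\mathbf{100}\to\mathbf{110}\to\mathbf{010}\to\mathbf{011}\to\mathbf{001}\to\mathbf{101}\to\mathbf{100}.
\]

In the notation of~\cite{farahat}, the burst closure $\hat T$ adds only $(b_2,a_0,a_2)$ and $(b_0,a_2,a_0)$, and it has no local cycles. An arc of the product graph whose $t$-components write $a$-values needs a witness with own and written values both in $\{b_0,b_2\}$. There is no such witness. Every other arc has $w$-components that write $a$-values, so it violates backward closure. Hence $G^*(\hat T)=\emptyset$, although $T$ livelocks. This example does not affect the test of~\cite{farahat} for self-disabling protocols.

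\begin{thebibliography}{99}

\bibitem{bp} J.~E. Burns and J.~Pachl. Uniform self-stabilizing rings. \emph{ACM Trans. Program. Lang. Syst.} 11(2), 1989.

\bibitem{dijkstra} E.~W. Dijkstra. Self-stabilizing systems in spite of distributed control. \emph{Commun. ACM} 17(11), 1974.

\bibitem{farahat} A.~Farahat. Practical livelock analysis in parameterized unidirectional rings. arXiv:2603.21443, 2026.

\bibitem{fe} A.~Farahat and A.~Ebnenasir. Local reasoning for global convergence of parameterized rings. In \emph{ICDCS}, 2012.

\bibitem{ghv} A.~Grandjean, B.~Hellouin de Menibus and P.~Vanier. Aperiodic points in $\Z^2$-subshifts. In \emph{ICALP}, 2018. arXiv:1805.08829.

\bibitem{gs} B.~Gr\"unbaum and G.~C. Shephard. \emph{Tilings and Patterns}. Freeman, 1987.

\bibitem{gk} Yu.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Math. J.} 13, 1972.

\bibitem{ils} G.~Itkis, C.~Lin and J.~Simon. Deterministic, constant space, self-stabilizing leader election on uniform rings. In \emph{WDAG}, 1995.

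\bibitem{jv} E.~Jeandel and P.~Vanier. Characterizations of periods of multi-dimensional shifts. \emph{Ergodic Theory Dynam. Systems} 35(2), 2015. arXiv:1303.2462.

\bibitem{kari} J.~Kari. The nilpotency problem of one-dimensional cellular automata. \emph{SIAM J. Comput.} 21(3), 1992.

\bibitem{ke} A.~Klinkhamer and A.~Ebnenasir. On the verification of livelock-freedom and self-stabilization on parameterized rings. \emph{ACM Trans. Comput. Log.} 20(3), 2019.

\bibitem{kuroda} S.-Y. Kuroda. Classes of languages and linear-bounded automata. \emph{Information and Control} 7(2), 1964.

\bibitem{labbe} S.~Labb\'e. Metallic mean Wang tiles I: self-similarity, aperiodicity and minimality. \emph{Forum Math. Sigma} 13, 2025.

\bibitem{mr} J.~Mazoyer and I.~Rapaport. Global fixed point attractors of circular cellular automata and periodic tilings of the plane: undecidability results. \emph{Discrete Math.} 199, 1999.

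\bibitem{savitch} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. System Sci.} 4(2), 1970.

\end{thebibliography}

\end{document}
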